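\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbf{R}}
\def\Lb{\mathbf{L}}
\def\E{\mathbf{E}}
\def\Var{\mathop{\mathbf{Var}}\nolimits}
\def\F{\mathbb{F}(\gamma,p,M)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A short proof of the $L_p$-risk bound for a kernel-type estimator of an analytic density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown analytic density on $\R$ is estimated from $n$ independent observations, and the error is measured in $\Lb_p$, $1\le p<\infty$. Stepanova (2011) bounded the limiting local maximal risk of a Fej\'er-type kernel estimator, with the constant predicted by Guerre and Tsybakov (1998). We give a short self-contained proof of her theorem in its full generality. The constant comes from the one-dimensional central limit theorem. A single convexity argument, the same for all $p$, gives both the concentration of the error and the uniform integrability of the loss.
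\end{abstract}

\section{Introduction}

Suppose that independent observations $X_1,\ldots,X_n$ are drawn from an unknown density on $\R$ that extends analytically to a strip around the real axis. The performance of an estimator $f_n$ at a density $f$ is described by the risk
$$
\E_f\, l\bigl(\psi_p^{-1}(n)\|f_n-f\|_p\bigr),\qquad 1\le p<\infty .
$$
Here $l$ is a loss function, $\psi_p(n)$ is a normalizing sequence, and $\|g\|_s=(\int_\R|g|^s)^{1/s}$ for $0<s<\infty$. One wants to know the right normalization together with its constant.

The study of analytic densities under $\Lb_p$-risk goes back to Ibragimov and Hasminskii (1980). Schipper (1996) found the exact minimax constant for $p=2$. Guerre and Tsybakov (1998) found the constants in the Gaussian white noise model and conjectured their form for densities. Mason (2009) obtained the conjectured asymptotics for the sinc kernel estimator at a fixed density, for $p\ge2$, by Poissonization and methods of probability in Banach spaces. Stepanova (2011) introduced an estimator $f_n$ with a Fej\'er-type kernel and proved that, for all $1\le p<\infty$,
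\begin{equation}\label{upper}
\lim_{{\cal V}\searrow f_0}\limsup_{n\to\infty}\sup_{f\in{\cal V}}
\E_f\, l\bigl(\psi_p^{-1}(n)\|f_n-f\|_p\bigr)\le l(1),
\end{equation}
where ${\cal V}$ runs over the vicinities of an analytic density $f_0$.

Her proof is the only proof of (\ref{upper}) known to us. It establishes concentration of the error through covariance estimates and a uniform bivariate central limit theorem. To handle the tails in $x$ and the growth of $l$, it adapts Mason's moment bounds, which rest on an inequality of Talagrand (1989), separately for $p<2$, $p=2$ and $p>2$. The bias is treated by the theory of best approximation by entire functions.

The proof given here needs none of these ingredients. The idea is to bound the Laplace transform of the \emph{centered} $\Lb_p$-norm of the stochastic error, which settles concentration and integrability together. The normalized summands have size $n^{-1/2}$ up to powers of $\log n$, so a bound that wastes a factor $\log n$ is sufficient. Such a bound (Proposition 1) follows from convexity in a few lines. Apart from standard facts of integration theory, we use only Lindeberg's theorem on the line, Plancherel's theorem and the Hahn--Banach theorem.

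Several of the ideas are borrowed. Proposition 1 is a weak form of the concentration inequality of Talagrand (1996), and we claim no novelty for it. Its proof uses the martingale method of Yurinskii (1974), with an idea taken from Marchina (2019, 2021): each increment is split into a linear part and a non-negative remainder, and the remainder is controlled by exchangeability. Concentration inequalities were applied to the $\Lb_1$-error of kernel estimators by Devroye (1991). Goldenshluger and Lepski (2011) treated the $\Lb_p$-error by Talagrand's inequality and bounds for integral operators, and our Lemma 2 is in the same spirit. The pointwise step of Lemma 1 follows Stepanova (2011), and its tail estimate for $p<2$ follows Mason (2009). Lemma 3 uses the classical Carlson--Beurling inequality. All of these steps are proved below.

Sections 2 and 3 describe the class of densities and the estimator. The theorem is stated in Section 4 and deduced from three lemmas in Section 5. The lemmas are proved in Section 6, and Proposition 1 in Section 7.

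\section{An analytic functional class}

Fix $\gamma>0$, $M>0$ and $1\le p<\infty$, and let $1/p+1/q=1$. If $p<2$, fix also a number $\lambda$ with $(2-p)/p<\lambda\le2$. We write $\hat g(t)=\int g(x)e^{-itx}dx$ and use the Fourier pair
$$
G(x)=\frac{1}{2\gamma\cosh(\pi x/2\gamma)},\qquad \hat G(t)=\frac1{\cosh\gamma t}.
$$
As in Stepanova (2011), the class $\F$ consists of the probability densities of the form
$$
f=G*u_f,\qquad \|u_f\|_p\le M,
$$
such that $f\in\Lb_{p/2}$ if $p\ge2$, and $\int|x|^\lambda f(x)\,dx<\infty$ if $p<2$. Such a density is analytic in the strip $|{\rm Im}\,z|<\gamma$, and $u_f$ is the boundary value of its real part. Vicinities in $\F$ are taken with respect to the distance
$$
\rho_p(f,g)=\|u_f-u_g\|_p+
\begin{cases}
\int|x|^\lambda|f(x)-g(x)|\,dx, & p<2,\\
\|f-g\|_{p/2}, & p\ge2.
\end{cases}
$$
Every $f\in\F$ is continuous, being the convolution of functions from $\Lb_q$ and $\Lb_p$. Since $\|G\|_1=1$, the inequalities of Young and H\"older give
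\begin{equation}\label{class}
\|f\|_p\le M,\qquad \|f\|_\infty\le M\|G\|_q,\qquad \|f-g\|_\infty\le\|G\|_q\,\rho_p(f,g).
\end{equation}

\section{The kernel-type estimator}

From now on $n$ is large enough, and $C$ denotes constants that depend neither on $n$ nor on the point of $\R$ under consideration.

\subsection{Definition of the estimator}

Put
$$
N=\frac{\log n}{2\gamma},\qquad \theta_n=1-\frac1N,\qquad h_n=\frac{\theta_n}{N},\qquad
k_n(x)=\frac{\cos\theta_nx-\cos x}{\pi(1-\theta_n)x^2}.
$$
Stepanova's estimator is
\begin{equation}\label{est}
f_n(x)=\frac1n\sum_{i=1}^nK(x-X_i),
\end{equation}
where the even kernel $K$, whose dependence on $n$ we suppress, is given by
$$
K(x)=\frac1{h_n}k_n\Bigl(\frac{x}{h_n}\Bigr)=\theta_n\,\frac{\cos Nx-\cos\bigl((N+\theta_n^{-1})x\bigr)}{\pi x^2}.
$$

\subsection{Some properties of the kernel}

The Fourier transform of $(1-\cos ax)/(\pi x^2)$ is $(a-|t|)_+$ for $a>0$. Hence $\hat K$ is a trapezoid: it equals $1$ on $[-N,N]$ and falls to $0$ on each side with slope of modulus $\theta_n\in[1/2,1)$. By Plancherel's theorem,
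\begin{equation}\label{K2}
N/\pi\le\|K\|_2^2\le (N+2)/\pi .
\end{equation}
Fourier inversion gives $|K|\le(N+2)/\pi\le N$. Together with $|\cos a-\cos b|\le\min(2,|a-b|)$, this shows that $|K(x)|\le\min(N,|x|^{-1},x^{-2})$. Integrating this bound, and using $\|K\|_p^p\le N^{p-1}\|K\|_1$, we get
\begin{equation}\label{K1}
\|K\|_1\le C\log N,\qquad \|K\|_p\le CN^{1-1/p}\log N,\qquad \int x^2K^2(x)\,dx\le4 .
\end{equation}

\section{Main result}

Let $M_p=(\E|{\cal N}(0,1)|^p)^{1/p}$. The rate function at the density $f$ is
$$
\psi_p(n)=(\pi nh_n)^{-1/2}M_p\|f\|_{p/2}^{1/2}.
$$
Let ${\cal L}$ be the set of non-decreasing functions $l$ on $[0,\infty)$ that vanish at $0$, are continuous at $1$, and satisfy $l(x)\le Ae^{Bx}$ for some $A,B>0$. We prove Theorem 1 of Stepanova (2011) in a two-sided form, which takes no extra work.

\begin{theorem}
Let $1\le p<\infty$, $f_0\in\F$ and $l\in{\cal L}$. Then the estimator {\rm(\ref{est})} satisfies
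$$
\lim_{{\cal V}\searrow f_0}\limsup_{n\to\infty}\sup_{f\in{\cal V}}
\Bigl|\E_f\, l\bigl(\psi_p^{-1}(n)\|f_n-f\|_p\bigr)-l(1)\Bigr|=0,
$$
where ${\cal V}$ runs over the vicinities of $f_0$ in $\F$. In particular, {\rm(\ref{upper})} holds.
\end{theorem}

\section{Proof of Theorem 1}

It is enough to show that the risk tends to $l(1)$ along every sequence $f=f^{(n)}\in\F$ with $\rho_p(f^{(n)},f_0)\to0$. Indeed, if the theorem failed, there would be $n_1<n_2<\cdots$ and densities $f^{(n_j)}$ within distance $1/j$ of $f_0$ at which the risk stays away from $l(1)$. We could complete the sequence by putting $f^{(n)}=f_0$ for the other $n$.

We fix such a sequence in this section and the next, and write $f$ for $f^{(n)}$ and $\E$ for $\E_f$. By (\ref{class}) and the definition of $\rho_p$,
\begin{equation}\label{seq}
f\le C,\qquad \|f-f_0\|_\infty\to0,\qquad\text{and, if $p<2$,}\quad \E|X_1|^\lambda\le C .
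\end{equation}
Split the error into a stochastic term and a bias term:
\begin{equation}\label{decomp}
f_n-f=\frac{\|K\|_2}{\sqrt n}\,\xi_n+(K*f-f),\qquad
\xi_n=\sum_{i=1}^n\eta_i,\qquad
\eta_i=\frac{K(\cdot-X_i)-K*f}{\sqrt n\,\|K\|_2}.
\end{equation}
Put $Z_n=\|\xi_n\|_p$ and $\mu=M_p\|f_0\|_{p/2}^{1/2}>0$. The three lemmas below describe the size of $Z_n$, its fluctuations, and the bias.

\begin{lemma}
The number $\mu$ is finite, $\|f\|_{p/2}\to\|f_0\|_{p/2}$, and $\E Z_n^p\to\mu^p$.
\end{lemma}

\begin{lemma}
For every $t\in\R$, $\ \E e^{t(Z_n-\E Z_n)}\to1$.
\end{lemma}

\begin{lemma}
$\|K*f-f\|_p\le Cn^{-1/2}$.
\end{lemma}

We shall also use the elementary inequality
\begin{equation}\label{cosh}
|z|^r\le C_r(\cosh z-1),\qquad z\in\R,\quad r\ge2 .
\end{equation}

\begin{proof}[\bf Proof of Theorem 1]
Lemma 2 with $t=\pm1$ and (\ref{cosh}) give $\E|Z_n-\E Z_n|^{2p}\to0$. By Lemma 1 and Minkowski's inequality, it follows that $\E Z_n\to\mu$ and that $Z_n\to\mu$ in probability. Let $W_n=\psi_p^{-1}(n)\|f_n-f\|_p$. By (\ref{decomp}), (\ref{K2}) and Lemmas 1 and 3,
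$$
|W_n-c_nZ_n|\le C\sqrt{h_n}\to0,\qquad\text{where}\quad
c_n=\frac{\sqrt{\pi h_n}\,\|K\|_2}{M_p\|f\|_{p/2}^{1/2}}\to\frac1\mu .
$$
Thus $W_n\to1$, and hence $l(W_n)\to l(1)$, in probability. Moreover, $\E\, l^2(W_n)\le C\,\E e^{4BZ_n/\mu}$, which is bounded by Lemma 2. Therefore $l(W_n)$ is uniformly integrable, and $\E\, l(W_n)\to l(1)$.
\end{proof}

\section{Proofs of Lemmas}

\subsection{A proposition}

Since $e^z\le1+z+z^2$ for $|z|\le1$, a real random variable $V$ satisfies
\begin{equation}\label{mgf}
\E e^{V}\le\exp(\E V^2)\qquad\text{if}\quad \E V=0\ \text{ and }\ |V|\le1 .
\end{equation}
In Section 7 we deduce from this the following inequality for norms.

\begin{proposition}
Let $\eta_1,\ldots,\eta_n$ be i.i.d.\ mean zero random elements of a real separable Banach space, and let $Z=\|\eta_1+\cdots+\eta_n\|$. Assume that $\|\eta_1\|\le\delta$, and that $n\E\varphi(\eta_1)^2\le\sigma^2$ for every linear functional $\varphi$ of norm at most $1$. Then, for $2\delta|t|\le1$,
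$$
\E e^{t(Z-\E Z)}\le\exp\Bigl\{t^2\bigl(2\sigma^2+4\delta(1+\log n)\,\E Z\bigr)\Bigr\}.
$$
\end{proposition}

\subsection{Proofs of Lemmas 1--3}

\begin{proof}[\bf Proof of Lemma 1]
Let $Y$ be independent of $X_1$ and have density $K^2/\|K\|_2^2$. By (\ref{K2}) and (\ref{K1}), $\E Y^2\to0$. The density of $X_1+Y$ is
$$
v_n(x)=(K^2*f)(x)/\|K\|_2^2=\E f(x-Y).
$$
By (\ref{seq}) and the continuity of $f_0$, we have $v_n\le C$ and $v_n\to f_0$ pointwise.

Fix $x$. Since $|K*f|\le C\|K\|_1=o(\|K\|_2)$,
$$
\Var\xi_n(x)=v_n(x)-(K*f)^2(x)/\|K\|_2^2\to f_0(x).
$$
Also $|\eta_i(x)|\le C\sqrt{N/n}\to0$. By Lindeberg's theorem (or Chebyshev's inequality, if $f_0(x)=0$), $\xi_n(x)$ converges in law to ${\cal N}(0,f_0(x))$. Applying (\ref{mgf}) to each $\pm\eta_i(x)$ gives $\E\cosh\xi_n(x)\le e^{v_n(x)}\le1+Cv_n(x)$. So by (\ref{cosh}), for each fixed $r\ge2$,
\begin{equation}\label{mom}
\E|\xi_n(x)|^r\le Cv_n(x).
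\end{equation}
The case $r=2p$ shows that $|\xi_n(x)|^p$ is uniformly integrable. Hence, for every $x$,
\begin{equation}\label{point}
\E|\xi_n(x)|^p\to M_p^pf_0^{p/2}(x),\qquad\text{and also}\qquad f^{p/2}(x)\to f_0^{p/2}(x).
\end{equation}

It remains to integrate (\ref{point}) over $\R$. Put $a=\min(1,p/2)$. The left-hand sides in (\ref{point}) are at most $Cv_n^a(x)$ and $Cf^a(x)$, respectively; for the first, use (\ref{mom}) with $r=\max(p,2)$ and Jensen's inequality. In particular they are bounded, so their integrals over any interval $[-T,T]$ converge. Thus we only need
$$
\lim_{T\to\infty}\limsup_{n\to\infty}\int_{|x|>T}g^a(x)\,dx=0
$$
for each of the densities $g=v_n$, $f$ and $f_0$. The last case also gives $\mu<\infty$.

If $p\ge2$, the integral equals $1-\int_{-T}^Tg$, which tends to $\int_{|x|>T}f_0$ as $n\to\infty$, and the claim follows. If $p<2$, H\"older's inequality bounds the integral by
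$$
\Bigl(\int|x|^\lambda g(x)\,dx\Bigr)^{p/2}\Bigl(\int_{|x|>T}|x|^{-\lambda p/(2-p)}dx\Bigr)^{1-p/2}.
$$
The first factor is bounded by (\ref{seq}); for $g=v_n$ we use $|X_1+Y|^\lambda\le4(|X_1|^\lambda+1+Y^2)$, which holds because $\lambda\le2$. The second factor tends to $0$ as $T\to\infty$, because $\lambda p/(2-p)>1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma 2]
We apply Proposition 1 in $\Lb_p$ to the summands in (\ref{decomp}). We may take $\delta=2\|K\|_p/(\sqrt n\,\|K\|_2)$, and then $\delta\log n\to0$ by (\ref{K2}) and (\ref{K1}).

A functional $\varphi$ of norm at most $1$ is integration against a function $w$ with $\|w\|_q\le1$. As $K$ is even, $\sqrt n\,\|K\|_2\,\varphi(\eta_1)$ equals $(K*w)(X_1)$ minus its mean. By the inequalities of H\"older and Young, and by (\ref{class}),
$$
\int(K*w)^2f\le\|K*w\|_\infty\|K*w\|_q\|f\|_p\le M\|K\|_p\|K\|_1 .
$$
So we may take
$$
\sigma^2=M\|K\|_p\|K\|_1/\|K\|_2^2\le CN^{-1/p}\log^2N\to0 .
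$$
Finally, $\E Z_n$ is bounded by Lemma 1. For fixed $t$, Proposition 1 therefore gives $\limsup_n\E e^{t(Z_n-\E Z_n)}\le1$. By Jensen's inequality the expectation is at least $1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma 3]
Let $H=G-K*G$. Then $f-K*f=H*u_f$, so $\|K*f-f\|_p\le M\|H\|_1$. The function $\hat H(t)=(1-\hat K(t))/\cosh\gamma t$ is Lipschitz and vanishes on $[-N,N]$. Since $0\le\hat K\le1$ and $|\hat K'|\le1$, we have $|\hat H(t)|+|\hat H'(t)|\le Ce^{-\gamma|t|}$ almost everywhere. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|H\|_1^2\le\pi\int(1+x^2)H^2(x)\,dx
=\frac12\int_{|t|>N}\bigl(|\hat H|^2+|\hat H'|^2\bigr)dt\le Ce^{-2\gamma N}=\frac Cn .\qedhere
\]
\end{proof}

\section{Proof of Proposition 1}

For $0\le m\le n$ put $S_m=\eta_1+\cdots+\eta_m$ (so $S_0=0$) and
$$
\Phi_m(y)=\E\|y+S_m\|.
$$
Each $\Phi_m$ is convex and $1$-Lipschitz. Fix $m\ge1$ and a vector $y$, and let $\eta$ be distributed as $\eta_1$, so that $\E\Phi_{m-1}(y+\eta)=\Phi_m(y)$. In the identity
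$$
y+S_m=\frac1m\sum_{j=1}^m(y+S_m-\eta_j)+\frac{S_m}{m},
$$
each $S_m-\eta_j$ is distributed as $S_{m-1}$. Also $\E\|S_m\|\le\E Z$ by Jensen's inequality, since the summands have mean zero. Taking norms and expectations, we get
\begin{equation}\label{step}
\Phi_m(y)-\Phi_{m-1}(y)\le \E Z/m .
\end{equation}

By the Hahn--Banach theorem, $\Phi_{m-1}$ has a subgradient $\varphi$ at $y$, and $\|\varphi\|\le1$ by the Lipschitz property. Thus
\begin{equation}\label{split}
\Phi_{m-1}(y+\eta)-\Phi_{m-1}(y)=\varphi(\eta)+R,\qquad 0\le R\le2\delta .
\end{equation}
Since $\E\varphi(\eta)=0$, inequality (\ref{step}) says that $\E R\le\E Z/m$. Hence $\E R^2\le2\delta\,\E Z/m$.

The variable $D=\Phi_{m-1}(y+\eta)-\Phi_m(y)$ is obtained by centering the left-hand side of (\ref{split}), whose modulus is at most $\delta$. Therefore $\E D=0$, $|D|\le2\delta$ and
$$
\E D^2\le2\E\varphi(\eta)^2+2\E R^2\le\frac{2\sigma^2}{n}+\frac{4\delta\,\E Z}{m}=:d_m .
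$$
Applying (\ref{mgf}) to $tD$, we find that for every $y$
$$
\E e^{t\Phi_{m-1}(y+\eta)}\le e^{t^2d_m}\,e^{t\Phi_m(y)}.
$$
Use this conditionally on $y=S_{n-m}$, with $\eta=\eta_{n-m+1}$, to obtain
$$
\E e^{t\Phi_{m-1}(S_{n-m+1})}\le e^{t^2d_m}\,\E e^{t\Phi_m(S_{n-m})},\qquad m=1,\ldots,n.
$$
Since $\Phi_0(S_n)=Z$ and $\Phi_n(S_0)=\E Z$, these $n$ inequalities together give
$$
\E e^{t(Z-\E Z)}\le e^{t^2(d_1+\cdots+d_n)}.
$$
It remains to note that $d_1+\cdots+d_n\le2\sigma^2+4\delta(1+\log n)\,\E Z$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Devroye, L. (1991). Exponential inequalities in nonparametric estimation. In \emph{Nonparametric Functional Estimation and Related Topics} (G. Roussas, ed.), 31--44. Kluwer, Dordrecht.
\item Goldenshluger, A. and Lepski, O. (2011). Uniform bounds for norms of sums of independent random functions. \emph{Ann. Probab.} \textbf{39}, 2318--2384.
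\item Guerre, E. and Tsybakov, A. B. (1998). Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. \emph{Probab. Theory Related Fields} \textbf{112}, 33--51.
\item Ibragimov, I. A. and Hasminskii, R. Z. (1980). Estimation of distribution density. \emph{Zap. Nauchn. Sem. LOMI} \textbf{98}, 61--85.
\item Marchina, A. (2019). About the rate function in concentration inequalities for suprema of bounded empirical processes. \emph{Stochastic Process. Appl.} \textbf{129}, 3967--3980.
\item Marchina, A. (2021). Concentration inequalities for suprema of unbounded empirical processes. \emph{Ann. H. Lebesgue} \textbf{4}, 831--861.
\item Mason, D. M. (2009). Risk bounds for kernel density estimators. \emph{Zap. Nauchn. Sem. POMI} \textbf{363}, 66--104.
\item Schipper, M. (1996). Optimal rates and constants in $L_2$-minimax estimation of probability density functions. \emph{Math. Methods Statist.} \textbf{5}, 253--274.
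\item Stepanova, N. (2011). On estimation of analytic density function in $L_p$. arXiv:1110.1904.
\item Talagrand, M. (1989). Isoperimetry and integrability of the sum of independent Banach-space valued random variables. \emph{Ann. Probab.} \textbf{17}, 1546--1570.
\item Talagrand, M. (1996). New concentration inequalities in product spaces. \emph{Invent. Math.} \textbf{126}, 505--563.
\item Yurinskii, V. V. (1974). Exponential bounds for large deviations. \emph{Theory Probab. Appl.} \textbf{19}, 154--155.
\end{list}

\end{document}
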